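# Neutralizing Unknown Multiplicative Self-Selection Bias in Sortition

Claude

*Autonomous unpublished manuscript*

## Abstract

Citizens' panels are drawn from volunteers, and people volunteer at different rates. Flanigan, Gölz, Gupta and Procaccia showed how to give each of $n$ citizens a chance of nearly $k/n$ at one of $k$ seats when these rates are known. They proposed learning the rates from a background survey under a multiplicative model, but their guarantee does not cover learned rates.

We prove a guarantee for unknown rates that holds for every citizen of every population. We assume the multiplicative model, known bounds $q^*$ and $q^+$ on the rates, $r$ invitations, and a uniform survey of at least $q^+r$ other citizens. For $|F|$ features with $D$ values in total, let $\Delta=D(1+\ln|F|)$. Once $q^*r$ exceeds a constant times $k+\Delta\ln(2q^+/q^*)$, our algorithm selects each citizen with probability at least $(1-O(\Delta/(q^*r)))\,k/n$ and meets approximate quotas. For any fixed $|F|\ge2$, this loss is worst-case optimal up to a constant factor.

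The algorithm estimates no parameters. It constructs an exactly uniform sample of the population in which all but an expected $O(\Delta)$ members are volunteers. Its running time is polynomial for fixed $D$ or for two features, and exponential in $D$ in general.

## 1 Introduction

Can a lottery be fair to every citizen when nobody knows how likely each citizen is to enter it? The organizer of a citizens' assembly faces this question. She invites a random sample of the population, a small and unrepresentative part of it volunteers, and she must fill the panel from these volunteers.

Flanigan et al. [1] proposed *end-to-end fairness* as her goal: over the whole process, each citizen should reach the panel with probability at least about $k/n$. They achieve it, along with approximate quotas, by weighting each volunteer $i$ by the inverse of her participation probability $q_i$. Since $q_i$ is never observed, they estimate it by comparing the volunteers with a population survey. Their theorem requires the true values, and they name estimation error as a main threat to fairness.

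An accurate estimator does not close this gap. Estimators are accurate for typical citizens, whereas end-to-end fairness is a promise to each one. Even with two features, all of whose values are common, a rare combination of values can have a participation probability about which the data say almost nothing. We show that the promise can nevertheless be kept, and we determine its cost.

### 1.1 Our Techniques and Results

Let $\alpha=q^*r/k$, as in [1]. Assume multiplicative participation with known bounds, a survey of size at least $q^+r$, $\alpha\ge16$, and $\alpha k\ge C\Delta\ln(2q^+/q^*)$ for a large constant $C$. We obtain three results.

- *End-to-End Fairness with Quotas (Theorem 1).* Each citizen is selected with probability at least $(k-O(\Delta/\alpha))/n$, and every returned panel meets approximate quotas. Not knowing the rates thus costs $O(\Delta/\alpha)$ seats' worth of probability, whatever the panel size. We assume nothing about the joint distribution of the features.
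- *Reduction to Full Participation (Theorem 2).* Take any rule that picks a panel from a uniform sample of $\lfloor\alpha k/16\rfloor$ citizens with equal individual probabilities. We can reproduce its panel from volunteers, changing $O(\Delta/\alpha)$ members in expectation. In particular, the entire panel can be made $O(\Delta/\alpha)$-close in total variation to a uniform lottery over the population.
- *Optimality (Theorem 6).* With two features and rates that differ by a factor of two, every algorithm loses $\Omega(D/\alpha)$ seats' worth of probability on some large population.

Our starting point is a symmetry. Merge the volunteers with the survey respondents. Under the multiplicative model, all ways of splitting the merged list that reproduce the volunteers' feature counts are equally likely. The survey side of a fresh random split is therefore again an exactly uniform sample.

We draw this second split as a *mirror image* of the true one, so that volunteers tend to land on its survey side. An entropy argument shows that the sample we extract contains only $O(\Delta)$ non-volunteers in expectation, however large it is.

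These few losses could fall entirely on the same citizens. We therefore compute for each volunteer a *claim* to extra selection probability. Each citizen's expected claim covers her own expected loss, although neither quantity can be estimated, and all claims together amount to $O(\Delta)$.

### 1.2 Related Work

Most later selection algorithms equalize probabilities within the pool [2, 3] or maximize entropy over its feasible panels [4]. Another line of work assumes that everyone participates [5, 6], and Theorem 2 lets its rules be applied under self-selection, to a uniform sample. We know of no earlier guarantee for every citizen of an arbitrary population when multiplicative rates are unknown.

In statistics, the closest work concerns estimated propensity scores. Su et al. [7] estimate one average under a $d$-dimensional logistic model, with sub-Gaussian covariates and nondegenerate Fisher information. They show that plug-in weights need about $d^2$ samples to attain the parametric rate, while about $d^{3/2}$ suffice after debiasing. Our goal is a one-sided guarantee for each individual, without such conditions. Jiang et al. [8] select exact samples from a biased stream when the target law is known. Here it is unknown.

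Several of our tools are classical. Conditioning on feature counts is exact conditional inference [9], which Rosenbaum [10] applied to unknown propensity scores. The mirror is an antithetic version of Marton's sequential coupling [11]. Moving a sample into a random set by resampling it was suggested by proofs of the spread lemma [12]. Lemma 4 combines entropy increments of random walks [13], greedy layering in the style of Nagamochi and Ibaraki [14], and the extraction of Bernoulli parts [15], much as in privacy amplification by shuffling [16].

## 2 Model

**Agents.** The population $N$ has $n$ agents. Each feature $f\in F$ assigns agent $i$ a value $f(i)\in V_f$. There are $D=\sum_f|V_f|$ feature-value pairs, and $\mu_{f,v}$ is the population share of the pair $(f,v)$. The vector $\phi_i\in\{0,1\}^D$ indicates the $|F|$ pairs of agent $i$. We set $\Delta=D(1+\ln|F|)$.

**Participation.** As in [1, Section 4], agent $i$ accepts an invitation with probability
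$$q_i=\beta_0\prod_{f\in F}\beta_{f,f(i)},$$
independently of the others. The parameters $\beta$ are unknown. The organizer knows only bounds $0<q^*\le q_i\le q^+\le1$. We write $\kappa=q^+/q^*$ and $\alpha=q^*r/k$.

**Panel Selection Process.** A uniformly random set of $r$ *recipients* is invited. Those who accept are the *volunteers* and form the *pool*. The *background sample* consists of $b\ge q^+r$ agents drawn uniformly from the non-recipients. These agents reveal their features but cannot serve.

A sampling algorithm sees the pool and the background sample. It knows $n,r,k,q^*,q^+$ and, if it must meet quotas, the shares $\mu_{f,v}$. It returns a set $\mathit{Panel}$ of $k$ volunteers, or it fails.

A survey drawn independently of the recipients avoids them with probability at least $1-rb/n$, and conditioned on this event it follows our model. For such a survey, our fairness guarantees hold with an extra factor of $1-rb/n$.

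## 3 Sampling Algorithm

Throughout, $C$ is a sufficiently large absolute constant, and $O(\cdot)$ hides only absolute constants.

**Theorem 1.** *Let $\delta\in(0,1/e]$ and $L=\ln(\kappa/\delta)$. Suppose that $\alpha\ge16$ and $\alpha k\ge C\Delta L$. There is a sampling algorithm such that, for all $i\in N$,*
$$\mathbb P[i\in\mathit{Panel}]\ \ge\ \Big(1-\frac{C\Delta}{\alpha k}-C\delta\Big)\frac kn .$$
*On every panel it returns, the number of seats of each pair $(f,v)$ differs from $k\mu_{f,v}$ by at most*
$$|F|+C\sqrt{\frac{k\mu_{f,v}(L+\ln D)}{\alpha}}+\frac{C\Delta L}{\alpha}.$$

Taking $\delta=\Delta/(\alpha k)$ gives the guarantee in the introduction. Taking $\delta=1/\alpha$ recovers the conclusion of [1, Theorem 1] with unknown $q_i$, quotas included, provided that $\kappa$ is bounded and the hypotheses of that theorem hold (fixed feature-value pairs, $\alpha\to\infty$, and $k\mu_{f,v}\ge1$).

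Let $m=\lfloor\alpha k/16\rfloor$. A *fair rule* maps any set of $m$ agents to a random subset of size $k$ that contains each of them with probability $k/m$. It may use any attributes recorded for both volunteers and background agents. Its *ideal panel* is its output on a uniformly random $m$-subset of $N$.

**Theorem 2.** *Suppose that $\alpha\ge16$ and $\alpha k\ge C\Delta\ln(2\kappa)$. For every fair rule, there is a sampling algorithm such that, for all $i\in N$,*
$$\mathbb P[i\in\mathit{Panel}]\ \ge\ \frac{k-C\Delta/\alpha}{n}.$$
*Its output can be coupled with the ideal panel $\mathit{Panel}^\circ$ so that $\mathbb E|\mathit{Panel}^\circ\setminus\mathit{Panel}|\le C\Delta/\alpha$, where a failure counts as the empty panel.*

For the uniform rule, $\mathit{Panel}^\circ$ is a uniform $k$-subset of the population, which gives the total variation bound stated above. All proofs are in the appendix.

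### 3.1 Algorithm Part I: Mirroring the Background Sample

**Two Lists.** Let $\rho=r/(4n)$. Imagine that each agent independently receives at most one of four marks. The marks *letter 1* and *letter 2* have probability $\rho$ each, and the marks *survey 1* and *survey 2* have probability $q^+\rho$ each.

The algorithm simulates this by drawing the four totals and then placing the marks on uniformly random recipients and background agents, respectively. The simulation is exact unless it *overflows*, meaning that it needs more than $r$ letter marks or more than $b$ survey marks.

For $h=1,2$, *list $h$* contains the volunteers marked *letter $h$* and the agents marked *survey $h$*, in uniformly random order. Consider one list, number its agents $1,\dots,M$, and let $Y_j$ indicate that $j$ is a volunteer. Under the imagined marks, and given both ordered lists, all these indicators are independent, with
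$$p_j:=\mathbb P[Y_j=1]=\frac{q_j}{q_j+q^+}.$$
Setting $\lambda=1/(2\kappa)$, we have
$$2\lambda(1-p_j)\le p_j\le\tfrac12. \tag{1}$$

**The Mirror.** Let $S_j=\sum_{l\le j}Y_l\phi_l$. Let $Z_j(t)$ be the number of subsets of $\{1,\dots,j\}$ whose vectors $\phi_l$ sum to $t$. When $Z_j(t)>0$, the fraction of these subsets that contain $j$ is
$$g_j(t)=Z_{j-1}(t-\phi_j)/Z_j(t).$$
None of these quantities involves $\beta$. Set $S'_M=S_M$ and $U=\emptyset$, and for $j=M,\dots,1$ do the following.

1. Draw $\xi_j$ uniformly from $[0,g_j(S_j))$ if $Y_j=1$, and from $[g_j(S_j),1)$ otherwise.
2. Set $Y'_j=0$ if $\xi_j<1-g_j(S'_j)$, and $Y'_j=1$ otherwise. Set $S'_{j-1}=S'_j-Y'_j\phi_j$.
3. Add $j$ to $U$ if $\xi_j<\lambda(1-g_j(S'_j))$.

A small $\xi_j$ thus means "volunteer" in the true split $Y$ and "background" in the mirrored split $Y'$. We call a member of $U$ who is not a volunteer an *absentee*. The *claim* of agent $j$ is
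$$w_j=\frac{Y_j}{2}\Big(1-\frac{Z_{j-1}(S_{j-1}-\phi_j)}{\lambda\,Z_{j-1}(S_{j-1})}\Big)_+ .$$

**Lemma 3.** *Given the ordered list, the events $\{j\in U\}$ are independent and have probabilities $\lambda(1-p_j)$. Moreover, $\mathbb P[j\text{ is an absentee}]\le\mathbb E[w_j]$ for every $j$.*

Agent $i$ is on a given list with probability $\rho(q_i+q^+)$. Hence $U$ contains each agent of the population independently with probability
$$\rho(q_i+q^+)\cdot\frac{\lambda q^+}{q_i+q^+}=\frac{\alpha k}{8n}. \tag{2}$$
The unknown $q_i$ has cancelled exactly. The next lemma, our main technical step, bounds the claims independently of the length of the list.

**Lemma 4.** *For every ordered list, $\mathbb E\sum_jw_j\le370\Delta$. For every $L\ge1$, with probability at least $1-e^{-L}$, both $\sum_jw_j$ and the number of absentees are at most $6000\Delta L$.*

### 3.2 Algorithm Part II: Assignment and Rounding of Marginals

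This part has a parameter $L\ge1$ such that $T:=6000\Delta L\le m/2$. For Theorem 1, we use the $L$ in its statement. For Theorem 2, we choose $L$ so that $T=m/2$. Let $\tau=k/m$, and note that $\tau\le\min(1,32/\alpha)$.

Run the mirror on list 1, and let $\mathit{Sample}$ be a uniformly random $m$-subset of $U$. Compute the claims on list 2, set $w_i=0$ for all other agents, and let $X=\tau\sum_iw_i$. The algorithm fails in the following cases.

- **(A)** The marks overflow, $|U|<m$, or the lists contain fewer than $k$ volunteers in total.
- **(B)** The claims sum to more than $T$, or $U$ contains more than $T$ absentees.
- **(C)** (Theorem 1 only.) The count of some pair $(f,v)$ in $\mathit{Sample}$ differs from $m\mu_{f,v}$ by more than $C_1(\sqrt{m\mu_{f,v}L'}+L')$. Here $L'=L+\ln D$, and $C_1$ is a large absolute constant.

For Theorem 1, let $y_i=\tau$ on $\mathit{Sample}$ and $y_i=0$ elsewhere. For Theorem 2, let $y$ indicate the output of the fair rule on $\mathit{Sample}$. Give each volunteer on the lists the marginal
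$$\pi_i=(1-X/k)\,y_i+\tau w_i .$$
Because the lists are disjoint and $X\le k$, these numbers lie in $[0,1]$ and sum to at most $k$. Raise them arbitrarily within $[0,1]$ until they sum to $k$. Finally, round them using the following result, whose proof in [1] applies to arbitrary marginals.

**Lemma 5** ([1, Lemma 3 and Appendix B.4]). *Given marginals $\pi_i\in[0,1]$ with sum $k$, one can sample in polynomial time a set of $k$ agents that contains each $i$ with probability $\pi_i$, and whose count of each pair $(f,v)$ is always within $|F|$ of $\sum_{i:f(i)=v}\pi_i$.*

**Running Time.** Apart from the fair rule, the algorithm takes time $r^{O(D)}$. Approximate counts suffice (Appendix A.4). The same guarantees are therefore attainable in randomized polynomial time when $|F|=2$, and with an NP oracle for any $F$.

## 4 The Price of Unknown Participation Probabilities

If the $q_i$ were known, keeping each volunteer with probability $q^*/q_i$ would produce a uniform sample. For $\alpha\ge2$, drawing the panel from it would lose only a fraction $e^{-\Omega(\alpha k)}$ of $k/n$. With unknown $q_i$, the loss in Section 3 is unavoidable.

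**Theorem 6.** *Let $q^*\le1/4$ and $q^+\ge2q^*$. Let $D\le2\alpha k$ be a positive multiple of $4$, and let $n\ge\max(16\alpha k,\,2b,\,r+b)$. There is a population with two features and $D$ feature-value pairs with the following property. If a sampling algorithm guarantees $\mathbb P[i\in\mathit{Panel}]\ge(1-\varepsilon)k/n$ for all agents and all multiplicative rates in $[q^*,2q^*]$, then*
$$\varepsilon\ \ge\ \frac{D}{300\,\alpha k}.$$
*This holds even if the algorithm knows every agent's features and has no quotas to meet.*

Adding single-valued features extends the bound, up to a constant factor, to any fixed $|F|\ge2$.

The population in the proof contains $D/4$ small groups, each of which might participate at half the usual rate. The algorithm cannot tell whether a group does, so it must over-select all of them. For the same reason, the guarantees of Section 3 have to be one-sided: some agents must receive probability at least $\frac32(1-\varepsilon)k/n$.

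## 5 Discussion

Under the multiplicative model, end-to-end fairness does not require knowing anyone's participation probability, even approximately. Once $\alpha$ is a large multiple of $\Delta\ln(2\kappa)$, Theorem 2 gives each citizen at least the chance she would have in a uniform lottery for $k-1$ seats. Interactions between features can be accommodated by treating their combination as one more feature.

Two questions remain open. Can the same rate be reached in polynomial time for arbitrary features? Is the factor $1+\ln|F|$ necessary?

## Broader Impact

Our results remove estimation error as a source of unfairness, but they still rely on the participation model and on a uniform survey. They offer no protection against self-selection on unrecorded traits. Our constants are also too large to give useful bounds at the size of current assemblies, and we have not tested the algorithm on data.

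# Appendix

## A Supplementary Material for Section 3

### A.1 Proof of Lemma 3

The odds $p_j/(1-p_j)=q_j/q^+$ equal $z^{\phi_j}$, where $z_{f,v}=\beta_{f,v}(\beta_0/q^+)^{1/|F|}$ and $z^t=\prod_{f,v}z_{f,v}^{t_{f,v}}$. Consequently,
$$\mathbb P[S_j=t]=Z_j(t)\,z^t\prod_{l\le j}(1-p_l). \tag{3}$$
Moreover, given $S_M=t$, the vector $Y$ is uniform over the $Z_M(t)$ splits with feature counts $t$.

**The law of $U$.** Condition on $S_M=t$. Step 1 assigns to each split a box in $[0,1)^M$, namely the product of its intervals. These boxes partition the cube, and each volume telescopes to $1/Z_M(t)$. Since $\xi$ is uniform in the box of $Y$, it is uniform in the cube. Thus $S_M,\xi_1,\dots,\xi_M$ are independent.

Step 2 defines a second partition into boxes with the same side lengths, and $Y'$ is the split whose box contains $\xi$. So $Y'$ has the same law as $Y$, and $S'_j$ has the same law as $S_j$.

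Given $Y'$, the vector $\xi$ is uniform in its box. Each $j$ with $Y'_j=0$ therefore joins $U$ independently with probability $\lambda$, and no other $j$ joins. This proves the first statement.

**Absentees.** Write $g=g_j(S_j)$ and $g'=g_j(S'_j)$. Both are functions of $S_M,\xi_{j+1},\dots,\xi_M$, and they have the same law. Agent $j$ is an absentee exactly when $g\le\xi_j<\lambda(1-g')$. With $\theta=\lambda/(1+\lambda)$,
$$\lambda(1-g')-g=\lambda(\theta-g')+(\theta-g).$$
It follows that
$$\begin{aligned}
\mathbb P[j\text{ is an absentee}]&\le(1+\lambda)\,\mathbb E(\theta-g)_+=\mathbb E\big(\lambda(1-g)-g\big)_+\\
&=\sum_t\big(\lambda\,\mathbb P[S_j=t,Y_j=0]-\mathbb P[S_j=t,Y_j=1]\big)_+\\
&=\lambda(1-p_j)\,d_j,
\end{aligned}$$
where
$$d_j=\sum_t\Big(\mathbb P[S_{j-1}=t]-\frac{z^{\phi_j}}{\lambda}\,\mathbb P[S_{j-1}=t-\phi_j]\Big)_+ . \tag{4}$$
By (3), whenever $Z_{j-1}(t)>0$,
$$\frac{z^{\phi_j}\,\mathbb P[S_{j-1}=t-\phi_j]}{\mathbb P[S_{j-1}=t]}=\frac{Z_{j-1}(t-\phi_j)}{Z_{j-1}(t)}.$$
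As $Y_j$ is independent of $S_{j-1}$, this gives $\mathbb E[w_j]=p_jd_j/2$. By (1), this is at least $\lambda(1-p_j)d_j$. ∎

### A.2 Proof of Lemma 4

For a set $A$ of positions, let $S_A=\sum_{l\in A}Y_l\phi_l$. Say that $A$ *masks* $j$ if the laws of $S_A$ and $S_A+\phi_j$ have total variation distance at most $1/2$. The empty set masks no one.

We partition the list into layers $0,1,2,\dots$. For $j=1,\dots,M$ in turn, place $j$ in the first layer whose current set of members does not mask $j$. This partition is deterministic and is used only in the analysis.

**Observation 1: Every layer $A$ satisfies $\sum_{j\in A}p_j\le18\Delta$.**

Suppose that $j$ joins a layer whose current set of members is $A'$. The entropy of the layer's sum, in nats, increases by
$$H(S_{A'}+Y_j\phi_j)-H(S_{A'})=I(Y_j;\,S_{A'}+Y_j\phi_j).$$
The two conditional laws of the new sum given $Y_j$ are at distance $s>1/2$. Their distances from their mixture are $(1-p_j)s$ and $p_js$. By Pinsker's inequality and (1), the mutual information is at least $2p_j(1-p_j)s^2\ge p_j/4$.

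Write $\sum_{j\in A}p_j=uD$. Summing the increments gives $H(S_A)\ge uD/4$.

A nonnegative integer variable with mean $x$ has entropy at most $1+\ln(1+x)$. The $D$ coordinates of $S_A$ have average mean $|F|u$. By subadditivity of entropy and concavity of the logarithm,
$$u/4\le1+\ln(1+|F|u)\le1+\ln|F|+\ln(1+u).$$
Since $\ln(1+u)\le u/8+5/4$, we get $u\le18+8\ln|F|$, as required.

**Observation 2: If $j$ lies in layer $\ell$, then $d_j\le e^{-\ell/40}$.**

There are $\ell$ disjoint subsets of $\{1,\dots,j-1\}$ that mask $j$. Let $A$ be one of them, and let $P$ be the law of $S_A$. The function $\min(P(t),P(t+\phi_j))$ has total mass at least $1/2$. Scale it down to a function $\omega$ of mass exactly $1/2$. Then
$$\tfrac12\big(\omega(t)+\omega(t-\phi_j)\big)\le P(t)\quad\text{for all }t.$$
So we can generate $S_A$ such that, with probability $1/2$, it is a vector drawn from $2\omega$ plus $\phi_j$ times an independent fair bit.

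Do this independently for all $\ell$ sets. Then $S_{j-1}$ has the law of $V+B\phi_j$, where $V$ is a random vector, $K\sim\mathrm{Bin}(\ell,1/2)$, and $B\sim\mathrm{Bin}(K,1/2)$ given $(V,K)$.

By (1), the coefficient $z^{\phi_j}/\lambda$ in (4) is at least $2$. Convexity of the positive part yields
$$d_j\le\mathbb E\sum_{h=0}^K2^{-K}\Big(\binom Kh-2\binom K{h-1}\Big)_+ .$$
A term is positive only if $2h<K-h+1$, that is, only if $h\le K/3$. By Hoeffding's inequality,
$$d_j\le\mathbb P[B\le K/3]\le\mathbb E\,e^{-K/18}=\Big(\frac{1+e^{-1/18}}2\Big)^{\ell}\le e^{-\ell/40}.$$

**Conclusion.** Since $\mathbb E[w_j]=p_jd_j/2$, the two observations give
$$\mathbb E\sum_jw_j\le9\Delta\sum_{\ell\ge0}e^{-\ell/40}\le370\Delta.$$

For the tail bound, let $\ell_0=\lceil40L\rceil\le41L$. The layers $\ell\ge\ell_0$ contribute at most $370\Delta e^{-L}$ in expectation to the claims. By Lemma 3, the same holds for the absentees. By Markov's inequality, each contribution exceeds $1480\Delta$ with probability at most $e^{-L}/4$.

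In the layers $\ell<\ell_0$, bound the claims by the number of volunteers and the absentees by the number of members of $U$. Each of these is a sum of independent indicators with mean at most $18\Delta\ell_0$. By a Chernoff bound, each exceeds $108\Delta\ell_0$ with probability at most $2^{-108\Delta\ell_0}\le e^{-L}/4$.

A union bound finishes the proof, since $108\cdot41+1480\le6000$. ∎

### A.3 Proof of Theorems 1 and 2

We analyze the process with the imagined independent marks, counting overflow as failure. Its output has the same law as that of the real algorithm.

We define $y$ whenever $|U|\ge m$, even if the algorithm fails. If $|U|<m$, we set $\mathit{Sample}=\emptyset$ and $y=0$, and (C) does not occur. We set $\pi_i=0$ on failure and for agents who receive no marginal. By (2), conditioned on $|U|\ge m$, the set $\mathit{Sample}$ is a uniform $m$-subset of $N$.

**Failures are rare for each agent.** Fix $i\in N$. Let $E_h$ be the event that $i$ is on list $h$, so that $\mathbb P[E_h]\le\kappa\alpha k/(2n)$.

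The conditions in (A) concern four counts: letter marks, survey marks, members of $U$, and listed volunteers. Each is a sum of independent indicators over the agents. Their means are $r/2$, $q^+r/2$, $\alpha k/8$, and at least $\alpha k/2$. Conditioning on $E_h$ affects only the indicator of $i$. By Chernoff bounds, each condition has probability at most $e^{-\alpha k/100}\le e^{-L}$, with or without this conditioning.

By Lemma 4, (B) has probability at most $2e^{-L}$ given any two lists.

For (C), condition either on $i\in\mathit{Sample}$, or on $E_2$ and $|U|\ge m$. In both cases $\mathit{Sample}\setminus\{i\}$ is a uniform subset of $N\setminus\{i\}$ of fixed size. The count of $(f,v)$ in $\mathit{Sample}$ then has mean within $1$ of $m\mu_{f,v}$. Bernstein's inequality applies to sampling without replacement [17, Theorem 4]. For large enough $C_1$, a union bound over the $D$ pairs bounds the conditional probability of (C) by $e^{-L}$.

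Failure does not depend on the randomness of the fair rule. Given everything else, $y_i$ has mean $\tau\mathbf 1\{i\in\mathit{Sample}\}$. Also, $i\in\mathit{Sample}$ implies $E_1$, and $w_i\le\mathbf 1_{E_2}$. Using $\tau\le32/\alpha$, we obtain
$$\mathbb E\big[\mathbf 1_{\rm fail}(y_i+\tau w_i)\big]\le\tau\,(\mathbb P[E_1]+\mathbb P[E_2])\,O(e^{-L})=O(\kappa e^{-L})\,\frac kn. \tag{5}$$

**End-to-end fairness.** Let $x_i=y_i\mathbf 1\{i\text{ is an absentee}\}$. On every outcome,
$$\pi_i\ \ge\ (1-X/k)\,y_i+(\tau w_i-x_i)-\mathbf 1_{\rm fail}(y_i+\tau w_i). \tag{6}$$
On success, this follows from the definition of $\pi_i$. On failure, the right-hand side is at most $0$.

The two lists have the same law. Averaging Lemma 3 over the list therefore gives
$$\mathbb E[x_i]\le\tau\,\mathbb P[i\text{ is an absentee}]\le\tau\,\mathbb E[w_i].$$
Hence the middle term of (6) has nonnegative expectation.

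Given both ordered lists, $X$ and $y_i$ are independent, and $X$ has mean at most $370\tau\Delta$ by Lemma 4. Thus $\mathbb E[Xy_i]\le370\tau\Delta\,\mathbb E[y_i]$. Finally,
$$\mathbb E[y_i]=\frac kn\,\mathbb P[|U|\ge m]\ge(1-e^{-L})\frac kn.$$
Taking expectations in (6) and using (5),
$$\mathbb P[i\in\mathit{Panel}]=\mathbb E[\pi_i]\ge\Big(1-\frac{370\Delta}{m}-O(\kappa e^{-L})\Big)\frac kn .$$

In Theorem 1, $\kappa e^{-L}=\delta$. In Theorem 2, $L=m/(12000\Delta)$, which is at least $\max(1,2\ln\kappa)$ by assumption. There, $\kappa e^{-L}\le e^{-L/2}\le2/L=O(\Delta/(\alpha k))$. Both fairness bounds follow.

**Quotas in Theorem 1.** On success, $y$ and $\pi$ both sum to $k$. Their totals over any set of agents therefore differ by at most
$$\sum_i(y_i-\pi_i)_+\le X+\sum_ix_i. \tag{7}$$
Since (B) does not occur, this is at most $2\tau T=O(\Delta L/\alpha)$. Since (C) does not occur, the total of $y$ over a pair $(f,v)$ is within $O(\sqrt{k\mu_{f,v}L'/\alpha}+L'/\alpha)$ of $k\mu_{f,v}$. We have $L'\le\Delta L$, and Lemma 5 adds at most $|F|$.

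**Coupling in Theorem 2.** If $|U|\ge m$, let $\mathit{Panel}^\circ$ be the set indicated by $y$. Otherwise, run the rule on a fresh uniform sample. Then $\mathit{Panel}^\circ$ has the ideal law. By (7) and Lemmas 3–5,
$$\mathbb E|\mathit{Panel}^\circ\setminus\mathit{Panel}|\le\mathbb E[X]+\sum_i\mathbb E[x_i]+k\,\mathbb P[\text{fail}]\le740\tau\Delta+O(ke^{-L}).$$
Since $e^{-L}\le1/L$, this is $O(\Delta/\alpha)$. ∎

### A.4 Running Time

We may discard all but $\lceil q^+r\rceil$ random background agents, so each list has length at most $2r$. The recursion $Z_j(t)=Z_{j-1}(t)+Z_{j-1}(t-\phi_j)$ tabulates all counts in time $r^{O(D)}$. A dynamic program of this kind is used in [4].

A run consults only $O(r)$ counts. Suppose that each is returned within a factor $1\pm\eta$, except with probability $\eta$, where $\eta=r^{-4}$. We make three changes:

- Compute $g_j$ from the two terms of the recursion, so that both $g_j$ and $1-g_j$ have relative error $O(\eta)$.
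- Round each volunteer's claim upward by $O(\eta)$, so that it is at least the exact claim.
- Raise the threshold for the claims in (B) to $T+1$.

On every input, this run can be coupled with the exact one so that the following holds with probability $1-O(r\eta)$. It builds the same $\mathit{Sample}$ and $y$, it succeeds whenever the exact run does, and its marginals before raising differ from the exact ones by $O(r\eta)$ in total.

Since $\mathbb P[i\text{ volunteers}]\le r/n$, our end-to-end bounds change by $O(r^2\eta/n)$. The coupling bound changes by $O(kr\eta)$, and the quota bound by $O(\tau)$. The constants absorb all three changes.

Such approximate counts are available in randomized polynomial time with an NP oracle [18]. For two features, $Z_j(t)$ counts the subgraphs with prescribed degrees of a bipartite multigraph that has one edge per agent. Replacing each edge by a path of length three, whose two inner vertices must have degree one, makes the graph simple and preserves the count. This counting problem has a fully polynomial randomized approximation scheme [19].

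## B Supplementary Material for Section 4

**Proof of Theorem 6.** Both features take values in $\{1,\dots,D/2\}$. For $s=1,\dots,D/4$, let the group $G_s$ consist of $\lfloor n/(16\alpha k)\rfloor\ge n/(32\alpha k)$ agents with values $(2s-1,2s)$. These groups contain at most $n/32$ agents in total. Spread the remaining agents as evenly as possible over the combinations $(v,v)$.

In model $0$, let $\beta_0=4q^*$, $\beta_{1,v}=1$ and $\beta_{2,v}=1/2$ for all $v$. Every agent then has rate $2q^*$. Model $s$ differs only in setting $\beta_{1,2s-1}=1/2$ and $\beta_{2,2s-1}=1$. This lowers the rate of $G_s$ to $q^*$ and changes no other rate.

Fix a pool $P$ that meets $G_s$ and a background sample $Q$. Condition on $Q$ being the background sample and on all members of $P$ being invited. The other recipients then form a uniform $(r-|P|)$-subset of $N\setminus(P\cup Q)$. Let $J$ be the number of them in $G_s$. Then
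$$\mathbb E[J]\le\frac{r|G_s|}{n-b}\le\frac1{8q^*}.$$
The likelihood ratio of the observation $(P,Q)$ is
$$\frac{\mathbb P_s[P,Q]}{\mathbb P_0[P,Q]}=2^{-|P\cap G_s|}\,\mathbb E\Big[\Big(\frac{1-q^*}{1-2q^*}\Big)^{J}\Big]\le\frac12\,\mathbb E\big[(1+2q^*)^J\big]\le\frac12e^{2q^*\mathbb E[J]}\le\frac23.$$
The second inequality compares the hypergeometric variable $J$ with a binomial one [17, Theorem 4].

An agent $i\in G_s$ can be selected only if the pool meets $G_s$. Therefore
$$\mathbb P_0[i\in\mathit{Panel}]\ge\tfrac32\,\mathbb P_s[i\in\mathit{Panel}]\ge\tfrac32(1-\varepsilon)\frac kn.$$
All other agents have probability at least $(1-\varepsilon)k/n$ in model $0$. Summing over the population,
$$k\ge(1-\varepsilon)\frac kn\Big(n+\frac12\cdot\frac D4\cdot\frac n{32\alpha k}\Big)=(1-\varepsilon)\,k\Big(1+\frac D{256\alpha k}\Big).$$
Since $D\le2\alpha k$, this implies $\varepsilon\ge D/(258\alpha k)\ge D/(300\alpha k)$. ∎
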